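# Near-Optimal Feature Unlearning via Innovations: A Dimension-Free Coupling of All Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can an attribute be removed from high-dimensional data at nearly the least possible distortion without solving a transport problem? We show that it can whenever the data are log-concave given the attribute. The mechanism passes a record through a Gaussian channel and keeps the innovation process. This process is exactly independent of the attribute, and decoding it costs at most 32 times the squared distortion of the Wasserstein barycenter. The constant does not depend on the dimension, on any condition number, or on the attribute, which may be continuous. The result follows from a theorem on optimal transport: stochastic localization, driven by one Brownian motion, couples all log-concave distributions at once, with every pair within a factor $4\sqrt2$ of its $\mathcal W_2$ distance. In particular, log-concave distributions under $\mathcal W_2$ embed in Hilbert space with distortion bounded by an absolute constant. We give an implementation whose number of denoiser calls is nearly linear in the dimension. We also prove guarantees for learned denoisers, for data that are not log-concave, and for positive leakage budgets.

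## 1 Introduction

Feature unlearning replaces a record $X\in\mathbb R^d$ by a release $S$ that reveals nothing about an attribute $Z$. Xu and Strohmer [1] formulate it as a trade-off between utility and the mutual information $I(S;Z)$. At zero leakage, their solution transports each conditional law $\mu_z=\mathcal L(X\mid Z=z)$ to the $\mathcal W_2$ barycenter. Their image experiments approximate these maps by neural networks, without an error guarantee. Their third open problem asks whether information-theoretic methods can take the place of matching for high-dimensional, multi-marginal unlearning with task-aligned costs.

There are two obstacles.

- **Dimension.** Matching samples or grid points takes resources exponential in $d$.
- **Many attribute values.** The barycenter ties all conditional laws together, and computing it is NP-hard in general [2]. A continuous attribute gives infinitely many marginals.

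**Problem statement.**

> *Is there an efficient mechanism that encodes each group on its own, removes all information about $Z$, and stays within a constant factor of the optimal distortion in every dimension?*

We answer yes for log-concave groups. These include arbitrarily ill-conditioned Gaussians and uniform distributions on convex bodies. Let $F_\mu(B)$ be the sample from $\mu$ that stochastic localization produces from a Brownian path $B$. Our main theorem states that, for all log-concave $\mu$ and $\nu$,
$$
\mathcal W_2^2(\mu,\nu)\ \le\ \mathbb E\,|F_\mu(B)-F_\nu(B)|^2\ \le\ 32\,\mathcal W_2^2(\mu,\nu). \tag{1}
$$

### 1.1 Paper organization and contribution

- **A universal near-optimal coupling.** Theorem 4.1 proves (1), with no smoothness or strong convexity assumption.
- **Feature unlearning for any attribute.** Theorem 4.2 gives zero leakage at no more than 32 times the barycenter's cost.
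- **Robustness.** Theorem 4.3 lets one measure in (1) be non-log-concave, at a logarithmic loss. Theorem 4.4 treats the constraint $I(S;Z)\le\tau$.
- **An efficient algorithm.** Theorem 5.1 bounds the leakage and distortion of a discrete implementation with inexact denoisers.

The mechanism needs $Z$ at release time and needs accurate conditional denoisers. It approximates the barycenter's cost and does not recover the barycenter itself. We do not treat data-point unlearning, and we report no experiments.

**Organization.** Section 2 gives the definitions, Section 3 the mechanism, Section 4 the guarantees, and Section 5 the algorithm. Remaining proofs are in the appendices.

### 1.2 Related work

**Feature unlearning and fairness.** Barycenters describe optimal fair predictors and representations [1, 3, 4]. LEACE [5] is efficient and optimal among affine erasers, but it guards only against linear prediction. Nonlinear erasure is studied in [6, 7].

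**Transport in high dimension.** Sinkhorn's algorithm converges exponentially under log-concavity assumptions [8], but these results count iterations on functions over $\mathbb R^d$. Beigi et al. [9] give polynomial-time transports from product measures. They attain the Knothe–Rosenblatt cost and Talagrand's entropy bound, both of which can be far above the optimum. To our knowledge, no efficient method with a dimension-free multiplicative guarantee was known for general log-concave marginals, even for two.

**Stochastic localization.** The coupling in (1) is not new. It comes from Föllmer's process [10, 11] and Eldan's stochastic localization [12], in the filtering form described in [13]. Shared Brownian motions give upper bounds on transport costs in [14, 15]. The closest work is by Alberts, Xu and Ye [16]. They study the resulting distance, prove topological equivalence with $\mathcal W_2$ on compact sets, and propose it as a surrogate for computing barycenters. Our contribution is the bi-Lipschitz comparison (1).

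**Diffusion models.** Extracting the noise of one diffusion sampler and feeding it to another is an established image-editing method [17]. Inequality (1) is a near-optimality theorem for its continuous-time form. The deterministic diffusion flow is not an optimal transport in general [18]. Recent stability estimates for that flow [19] assume a regular target and, in $\mathcal W_2$, lose a logarithm. Our Theorem 4.3 is similar in spirit.

**Embeddings.** The full space $(\mathcal P_2(\mathbb R^3),\mathcal W_2)$ has no bi-Lipschitz embedding in Hilbert space [20]. Li and Anantharam [21] study couplings that are near-optimal for all pairs in a family, and prove impossibility results for unrestricted families.

### 1.3 Tools and notation

**Probability.** We write $\|U\|=(\mathbb E|U|^2)^{1/2}$ and $\operatorname{mmse}(U\mid V)=\|U-\mathbb E[U\mid V]\|^2$. Differential entropy is $h$, information is in nats, and $\gamma_s=\mathcal N(0,sI)$. The letter $C$ denotes absolute constants.

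Let $\mathcal P_e$ be the set of laws on $\mathbb R^d$ with $\int e^{c|x|}d\mu<\infty$ for some $c>0$. Log-concave laws, which may be supported on affine subspaces, lie in $\mathcal P_e$. They are closed under linear maps and convolution. They satisfy Borell's inequality $\mathbb E|X|^4\le C\|X\|^4$.

**Föllmer's formula** [10, 11]. Let $M$ have law $\rho$ with $D_{\rm KL}(\rho\Vert\gamma_T)<\infty$. Put $x_t=(t/T)M+\beta_t$, where $\beta$ is an independent Brownian bridge on $[0,T]$ from $0$ to $0$. In its own filtration, $x_t=B_t+\int_0^t g_s\,ds$ for a Brownian motion $B$ and an adapted drift $g$, and
$$
D_{\rm KL}(\rho\Vert\gamma_T)=\tfrac12\,\mathbb E\int_0^T|g_t|^2dt. \tag{2}
$$
We call $x$ a *bridge mixture*. More generally, a Brownian motion plus any adapted drift $g$ has relative entropy at most $\frac12\mathbb E\int|g_t|^2dt$ with respect to Wiener measure.

**Optimal transport.** We use Kantorovich duality and McCann's theorem [22, 23]. The latter says that if $(\xi^*,\zeta^*)$ optimally couples absolutely continuous laws $a,b\in\mathcal P_2$, then
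$$
h\big(\mathcal L(\tfrac{\xi^*+\zeta^*}{2})\big)\ \ge\ \tfrac12h(a)+\tfrac12h(b). \tag{3}
$$

## 2 Unlearning Principles, Definitions, & Justifications

Throughout, $Z$ takes values in a standard Borel space, $\|X\|<\infty$, and every $\mu_z$ lies in $\mathcal P_e$.

### 2.1 Feature unlearning

**Definition 2.1 (Optimal distortion).** Set
$$
\mathrm{OPT}=\inf\{\|X-S\|^2:\ S\perp Z\},
$$
where $S$ ranges over randomized functions of $(X,Z)$. This is the value of the barycenter problem $\inf_\rho\mathbb E\,\mathcal W_2^2(\mu_Z,\rho)$.

Our design principle is the following.

> *Generate every group from the same source of randomness, and release only a function of that source.*

It succeeds if nearby laws produce nearby samples.

**Definition 2.2 (Universal coupling).** A *$K$-universal coupling* of a family of laws assigns to each $\mu$ a random variable $F_\mu\sim\mu$, all on one probability space, so that $\|F_\mu-F_\nu\|^2\le K\,\mathcal W_2^2(\mu,\nu)$ for every pair.

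### 2.2 Sufficiency of pairwise comparisons

The following standard bound lets us avoid the barycenter.

**Lemma 2.1.** *If $Z'$ is an independent copy of $Z$, then $\mathbb E\,\mathcal W_2^2(\mu_Z,\mu_{Z'})\le2\,\mathrm{OPT}$.*

*Proof.* Let $S\perp Z$, and let $(X',Z')$ be a conditionally independent copy of $(X,Z)$ given $S$. Then $Z'\perp(X,Z)$ and $Z\perp(X',Z')$. So, given $(Z,Z')$, the pair $(X,X')$ couples $\mu_Z$ and $\mu_{Z'}$. Finally, $\|X-X'\|^2=2\operatorname{mmse}(X\mid S)\le2\|X-S\|^2$. ∎

### 2.3 Necessity of a shape assumption

**Proposition 2.1** (cf. [21])**.** *Two-point laws in $\mathbb R^2$ have no $K$-universal coupling for any finite $K$.*

*Proof.* Fix $n\ge2$. Let $u_k=(\cos\frac{\pi k}{n},\sin\frac{\pi k}{n})$, and let $\mu_k$ be uniform on $\{\pm u_k\}$. Write $F_{\mu_k}=s_ku_k$ with $s_k=\pm1$. Since $\mu_n=\mu_0$ and $u_n=-u_0$, we have $s_n=-s_0$. Hence $\mathbb P(s_k\ne s_{k+1})\ge1/n$ for some $k$. For this $k$ the coupling costs at least $2/n$, whereas $\mathcal W_2^2(\mu_k,\mu_{k+1})\le\pi^2/n^2$. Let $n\to\infty$. ∎

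Familiar couplings fail even for Gaussians. For standard normal $g$, the laws of $(\varepsilon g,g)$ and $(-\varepsilon g,g)$ have $\mathcal W_2^2\le4\varepsilon^2$, but their Knothe–Rosenblatt coupling costs $4$.

## 3 Information Theoretic Unlearning Framework

### 3.1 Innovations of a Gaussian channel

For $\mu\in\mathcal P_e$, define the *denoiser*
$$
m_\mu(t,y)=\frac{\int x\,e^{\langle x,y\rangle-t|x|^2/2}\,\mu(dx)}{\int e^{\langle x,y\rangle-t|x|^2/2}\,\mu(dx)}.
$$
Its Jacobian $\Sigma_\mu(t,y)$ in $y$ is the covariance of the tilted law in this formula. For log-concave $\mu$, the Brascamp–Lieb inequality gives $0\preceq\Sigma_\mu(t,y)\preceq I/t$.

Let $X\sim\mu$, and let $G$ be an independent Brownian motion. The channel output and its *innovation process* are
$$
y_t=tX+G_t,\qquad B_t=y_t-\int_0^tm_\mu(s,y_s)\,ds. \tag{4}
$$

**Lemma 3.1 (Innovations).** *The process $B$ is a standard Brownian motion, and $y$ is the pathwise unique solution of*
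$$
dy_t=m_\mu(t,y_t)\,dt+dB_t,\qquad y_0=0. \tag{5}
$$
*The process $m_t=m_\mu(t,y_t)$ is a martingale with $dm_t=\Sigma_\mu(t,y_t)\,dB_t$, and $m_t\to X$ in $L^2$. Consequently $X=F_\mu(B)$ for a map that is jointly measurable in $(\mu,B)$.*

These facts are classical; see Appendix A. Given any Brownian motion $B$, we write $y^\mu$ and $m^\mu$ for the solution of (5) and its drift.

### 3.2 The unlearning mechanism

Given $(X,Z)$, apply (4) with $\mu=\mu_Z$, and release
$$
S=\int F_{\mu_z}(B)\,\mathbb P_Z(dz). \tag{6}
$$

**Proposition 3.1 (Exact independence).** *We have $B\perp Z$ and $S=\mathbb E[X\mid B]$. If $Y$ is any target with $G\perp(X,Y,Z)$, then $I(Y;B,Z)=I(Y;X,Z)$.*

*Proof.* Given $Z=z$, the law of $B$ is Wiener measure, so $B\perp Z$. The identity $X=F_{\mu_Z}(B)$ then gives $S=\mathbb E[X\mid B]$ and $I(Y;B,Z)\ge I(Y;X,Z)$. Data processing gives the reverse inequality. ∎

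Thus $B$ attains the same lifted information utility as the barycenter in [1]. The difficulty is to bound the distortion for a user who does not know $Z$.

### 3.3 Entropy as a quadratic function of the drift

Fix $T>0$. For a square-integrable process $k$, define
$$
\mathcal Q_T(k)=\mathbb E\int_0^T|k_t|^2dt-\frac1T\Big\|\int_0^Tk_t\,dt\Big\|^2 .
$$
By Cauchy–Schwarz, this quadratic form is nonnegative.

Let $a=e^{-V}$ be the density of $y_T^\mu$. Differentiating the Gaussian convolution shows that its score at $y_T^\mu$ is
$$
s^\mu:=-\nabla V(y^\mu_T)=m_T^\mu-y_T^\mu/T. \tag{7}
$$

**Lemma 3.2 (Entropy expansion).** *Let $x_t=B_t+\int_0^tg_s\,ds$ be a bridge mixture with terminal law $\rho$, as in (2). Drive $y^\mu$ by the same $B$. Then*
$$
h(a)-h(\rho)=\mathbb E\langle s^\mu,\,x_T-y_T^\mu\rangle+\tfrac12\mathcal Q_T(g-m^\mu).
$$

*Proof.* Formula (2) can be rewritten as
$$
-h(\rho)=\tfrac12\mathbb E\int_0^T|g_t|^2dt-\frac{\|x_T\|^2}{2T}-\frac d2\log(2\pi T).
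$$
By (4), $y^\mu$ is also a bridge mixture on $[0,T]$, so the same identity holds for $(a,m^\mu,y^\mu_T)$. Put $k=g-m^\mu$, so that $\int_0^Tk_t\,dt=x_T-y_T^\mu$. Subtracting the identities gives
$$
h(a)-h(\rho)=\mathbb E\int_0^T\langle m_t^\mu,k_t\rangle dt-\frac1T\mathbb E\langle y^\mu_T,x_T-y^\mu_T\rangle+\tfrac12\mathcal Q_T(k).
$$
The process $m^\mu$ is a square-integrable stochastic integral against $B$, so it is a martingale in the filtration of $x$. We may therefore replace $m^\mu_t$ by $m^\mu_T$ in the first term. Now use (7). ∎

## 4 Theoretical Guarantees

### 4.1 A universal coupling of log-concave laws

**Theorem 4.1 (Main theorem).** *Let $\mu,\nu$ be log-concave laws on $\mathbb R^d$, and let $\ell$ be the distance between their means. Then*
$$
\mathcal W_2^2(\mu,\nu)\ \le\ \|F_\mu(B)-F_\nu(B)\|^2\ \le\ \ell^2+32\big(\mathcal W_2^2(\mu,\nu)-\ell^2\big).
$$
*In particular, $\mu\mapsto F_\mu$ is a 32-universal coupling of the log-concave laws. It embeds them in Hilbert space with distortion at most $4\sqrt2$.*

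We compare the two costs at every noise level. Set
$$
n_t=m^\mu_t-m^\nu_t,\qquad e(t)=\|n_t\|^2,\qquad w(t)=\mathcal W_2^2(\mu*\gamma_{1/t},\,\nu*\gamma_{1/t}).
$$
Since $n$ is a martingale, $e$ increases from $\ell^2$ to $\|F_\mu(B)-F_\nu(B)\|^2$. Adding the same noise to both sides of a coupling shows that $w$ is nondecreasing and at most $\mathcal W_2^2(\mu,\nu)$. Jensen's inequality gives $w\ge\ell^2$.

We have $\int_0^Te(t)\,dt=Te(0)+\int_0^T(T-t)\,de(t)$ and $\int_0^Tn_t\,dt=Tn_0+\int_0^T(T-t)\,dn_t$. Hence
$$
\mathcal Q_T(n)=\int_0^Tt\Big(1-\frac tT\Big)\,de(t). \tag{8}
$$

Charging the full transport cost at each noise level would lose a logarithm. We instead charge increments of $e$ to increments of $w$. The link is that a nearly optimal coupling is nearly determined by its midpoint.

**Lemma 4.1 (Midpoints determine displacements).** *If $(U,U')$ couples $\lambda,\lambda'\in\mathcal P_2$, then*
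$$
\operatorname{mmse}\Big(\frac{U-U'}2\ \Big|\ U+U'\Big)\le\frac12\Big(\|U-U'\|^2-\mathcal W_2^2(\lambda,\lambda')\Big).
$$

This follows from Carlier's form of the Fenchel–Young inequality [24]. Appendix B.1 gives a proof.

**Lemma 4.2 (Comparison at one noise level).** *For every $T>0$,*
$$
\mathcal Q_T(n)\le2\sqrt2\int_0^T\sqrt{e(T)-e(t)}\,\sqrt{w(T)-w(t)}\;dt .
$$

*Proof.* Let $a=e^{-V}$ and $b$ be the laws of $\xi=y^\mu_T$ and $\zeta=y^\nu_T$. Both have smooth, positive, bounded, log-concave densities.

*Step 1 (a common probability space).* Let $(\xi^*,\zeta^*)$ optimally couple $a$ and $b$. Define
$$
M=\frac{\xi^*+\zeta^*}{2},\qquad P=\frac{\xi^*-\zeta^*}{2T},\qquad\rho=\mathcal L(M).
$$
By (3), $h(\rho)>-\infty$, so $D_{\rm KL}(\rho\Vert\gamma_T)<\infty$. Form $x_t=(t/T)M+\beta_t$ with $\beta$ independent of $(\xi^*,\zeta^*)$, and write $x_t=B_t+\int_0^tg_s\,ds$. Drive $y^\mu$ and $y^\nu$ on $[0,T]$ by this $B$. By pathwise uniqueness, their joint law is unchanged.

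*Step 2 (two convexity inequalities).* The variables $\xi^*$ and $\xi$ have the same law, and $V$ is convex. Therefore
$$
0=\mathbb E[V(\xi^*)-V(\xi)]\ge-\mathbb E\langle s^\mu,\xi^*-\xi\rangle.
$$
Substitute $\xi^*=M+TP$ and apply Lemma 3.2:
$$
\tfrac12\mathcal Q_T(g-m^\mu)\le h(a)-h(\rho)+T\,\mathbb E\langle s^\mu,P\rangle .
$$
The same argument with $\zeta^*=M-TP$ gives
$$
\tfrac12\mathcal Q_T(g-m^\nu)\le h(b)-h(\rho)-T\,\mathbb E\langle s^\nu,P\rangle .
$$
Add these inequalities. By (3), the entropy terms sum to at most zero. Since $\mathcal Q_T$ is a nonnegative quadratic form,
$$
\mathcal Q_T(n)\le2\mathcal Q_T(g-m^\mu)+2\mathcal Q_T(g-m^\nu).
$$
By (5) and (7), $T(s^\mu-s^\nu)=\int_0^T(n_T-n_t)\,dt$. We obtain
$$
\tfrac14\mathcal Q_T(n)\le\int_0^T\mathbb E\langle n_T-n_t,P\rangle\,dt. \tag{9}
$$

*Step 3 (the unpredictable part of $P$).* Fix $0<t<T$. As $n$ is a martingale in the filtration of $x$, the increment $n_T-n_t$ is orthogonal to $\mathbb E[P\mid x_t]$. Hence
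$$
\mathbb E\langle n_T-n_t,P\rangle\le\sqrt{e(T)-e(t)}\,\sqrt{\operatorname{mmse}(P\mid x_t)}. \tag{10}
$$
Set $U=\xi^*/T+\beta_t/t$ and $U'=\zeta^*/T+\beta_t/t$. The noise $\beta_t/t$ has law $\gamma_{1/t-1/T}$, so $(U,U')$ couples $\mu*\gamma_{1/t}$ and $\nu*\gamma_{1/t}$. Moreover,
$$
U+U'=2x_t/t,\qquad U-U'=2P,\qquad\|U-U'\|^2=w(T).
$$
Lemma 4.1 gives $\operatorname{mmse}(P\mid x_t)\le\frac12(w(T)-w(t))$. Insert this in (10) and then in (9). ∎

*Proof of Theorem 4.1.* The lower bound holds for every coupling. For the upper bound, put
$$
A=e(\infty)-e(0),\qquad R=w(\infty)-w(0+).
$$
By (8) and Tonelli's theorem,
$$
\int_0^\infty\mathcal Q_T(n)\frac{dT}{T^2}=\int_0^\infty t\int_t^\infty\frac{T-t}{T^3}\,dT\,de(t)=\frac A2 .
$$
Similarly, every bounded nondecreasing $f$ satisfies
$$
\int_0^\infty\!\!\int_0^T\big(f(T)-f(t)\big)\,dt\,\frac{dT}{T^2}=f(\infty)-f(0+).
$$
Integrate Lemma 4.2 against $dT/T^2$ and apply Cauchy–Schwarz. This gives $A/2\le2\sqrt2\sqrt{AR}$. Since $A$ is finite,
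$$
A\le32R\le32\big(\mathcal W_2^2(\mu,\nu)-\ell^2\big).\qquad∎
$$

### 4.2 Feature unlearning guarantee

**Theorem 4.2 (Near-optimal exact unlearning).** *If every $\mu_z$ is log-concave, then the release (6) satisfies*
$$
I(S;Z)=0,\qquad\mathrm{OPT}\le\|X-S\|^2\le32\,\mathrm{OPT}.
$$

*Proof.* Proposition 3.1 gives independence, and hence the lower bound. Let $Z'\sim\mathbb P_Z$ be independent of $(Z,B)$. Given $B$, the variables $F_{\mu_Z}(B)$ and $F_{\mu_{Z'}}(B)$ are i.i.d. with mean $S$. Theorem 4.1 and Lemma 2.1 give
$$
\|X-S\|^2=\tfrac12\|F_{\mu_Z}(B)-F_{\mu_{Z'}}(B)\|^2\le16\,\mathbb E\,\mathcal W_2^2(\mu_Z,\mu_{Z'})\le32\,\mathrm{OPT}.\qquad∎
$$

**Remark 4.1 (Consequences).**

- *Changing groups.* The encoder for $z$ depends only on $\mu_z$. Groups can be added, removed or reweighted without refitting the others.
- *Task-aligned costs.* If the task uses linear features $LX$, apply the mechanism to $LX$. Its conditional laws are log-concave, so the distortion is within a factor 32 of the optimum for those features.
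- *Auditing utility.* Dividing the mechanism's distortion by 32 gives a lower bound on the distortion of every zero-leakage mechanism.

### 4.3 Beyond log-concavity

Proposition 3.1 gives zero leakage with no shape assumption. The distortion guarantee degrades continuously as the groups move away from log-concavity.

**Theorem 4.3 (Robustness).**

1. *Let $\mu$ be log-concave and $\nu\in\mathcal P_e$. With $v=\operatorname{tr}\operatorname{Cov}\mu$ and $\omega=\mathcal W_2(\mu,\nu)>0$,*
$$
\|F_\mu(B)-F_\nu(B)\|^2\le C\omega^2\log\big(2d(1+v/\omega^2)\big).
$$
2. *Let the $\mu_z\in\mathcal P_e$ be arbitrary, and let $(\rho_z)$ be any measurable family of log-concave laws. Put $\Delta^2=\mathbb E\,\mathcal W_2^2(\mu_Z,\rho_Z)\in(0,\infty)$ and $\bar v=\mathbb E\operatorname{tr}\operatorname{Cov}\rho_Z$. Then (6) satisfies*
$$
\|X-S\|\le\sqrt{32\,\mathrm{OPT}}+C\Delta\sqrt{\log\big(2d(1+\bar v/\Delta^2)\big)} .
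$$

See Appendix B.2 for the proof. The mechanism does not use the $\rho_z$. Taking them all equal shows that it competes, up to a logarithm, with every eraser whose output is log-concave. This holds even for multimodal data.

### 4.4 Positive leakage budgets

For $\tau>0$, draw a surrogate attribute $Z'$ through a channel from $Z$, using fresh randomness. Release $S=F_{\mu_{Z'}}(B)$.

**Theorem 4.4 (The leakage–distortion frontier).** *Suppose every $\mu_z$ is $\alpha$-strongly log-concave. For every release $S^*$ with $I(S^*;Z)\le\tau$, some channel $Z\to Z'$ gives*
$$
I(S;Z)\le\tau,\qquad\|X-S\|\le8\|X-S^*\|+16\sqrt{\tau/\alpha}.
$$

See Appendix B.3 for the proof. Choosing the channel is an ordinary rate–distortion problem on the attribute space, with distortion $\|F_{\mu_z}(B)-F_{\mu_{z'}}(B)\|^2$. For $k$ groups, it is a convex program in $k^2$ variables, whatever the dimension.

## 5 Algorithm Design

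Fix a step size $\eta$ and integers $N,J\ge1$. Put $t_k=k\eta$ and $T=N\eta$. Let $\hat m_z$ approximate $m_{\mu_z}$; a conditional diffusion model supplies such a function.

**Algorithm 1 (Feature unlearning via innovations).** The input is a record $(X,Z)$.

1. Set $y_0=0$. For $0\le k<N$, draw $g_k\sim\mathcal N(0,I)$ and compute
$$
y_{t_{k+1}}=y_{t_k}+\eta X+\sqrt\eta\,g_k,\qquad b_k=y_{t_{k+1}}-y_{t_k}-\eta\,\hat m_Z(t_k,y_{t_k}).
$$
2. Independently draw $Z_1,\dots,Z_J\sim\mathbb P_Z$. For each $j$, start at $\hat y^j_0=0$ and iterate
$$
\hat y^j_{k+1}=\hat y^j_k+\eta\,\hat m_{Z_j}(t_k,\hat y^j_k)+b_k .
$$
3. Return $\hat S=\frac1{JT}\sum_j\hat y^j_N$.

We allow either of two error models.

- **Learned denoisers.** For all $k$, $\|\hat m_Z(t_k,y_{t_k})-m_{\mu_Z}(t_k,y_{t_k})\|\le\theta$. For $k\ge1$, each $\hat m_z(t_k,\cdot)$ is $1/t_k$-Lipschitz.
- **Monte Carlo denoisers.** Each call uses fresh randomness and has mean squared error at most $\theta^2$ given the query.

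**Theorem 5.1 (Finite computation).** *Let $\sigma^4=\mathbb E|X-\mathbb E[X\mid Z]|^4<\infty$. Under either error model,*
$$
I(\hat S;Z)\le\tfrac12(\eta\sigma^2+T\theta^2).
$$
*If every $\mu_z$ is log-concave, then also*
$$
\|X-\hat S\|\le\sqrt{32(1+1/J)\,\mathrm{OPT}}+\sqrt{d/T}+2(1+\log N)(\sigma^2\sqrt\eta+\theta).
$$

See Appendix C for the proof.

For $\varepsilon,\delta\in(0,1)$, take $T=4d/(\varepsilon\sigma)^2$. With exact denoisers, leakage at most $\delta$ and additive error at most $\varepsilon\sigma$ are reached with
$$
N=\tilde O\Big(\frac d{\varepsilon^4}+\frac d{\varepsilon^2\delta}\Big)
$$
steps and $(J+1)N$ denoiser calls. Here $\tilde O$ hides logarithms of $d$, $1/\varepsilon$ and $1/\delta$. The same order suffices when $\theta/\sigma$ is a small enough inverse polynomial in these quantities.

Each denoiser value is the mean of a log-concave distribution. Thus, in the standard oracle model for log-concave sampling [25], Algorithm 1 runs in polynomial time.

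## Conclusion

For log-concave groups, near-optimal feature unlearning needs no matching between groups. One can remove the predictable part of a noisy observation and decode what remains. The release is independent of the attribute, and its distortion is within an absolute constant of the barycenter's. This works because stochastic localization preserves the $\mathcal W_2$ geometry of log-concave laws up to a constant.

**Open problems.**

1. **The sharp constant.** We do not expect 32 to be optimal.
2. **One log-concave marginal.** Can the logarithm in Theorem 4.3 be removed?
3. **Deterministic encoders.** Does the deterministic diffusion flow satisfy (1) with some absolute constant?
4. **Unobserved attributes.** Is there an efficient analogue when the encoder cannot see $Z$, as in the marginal unlearning problem of [1]?

## References

1. S. Xu and T. Strohmer. Machine unlearning via information theoretic regularization. arXiv:2502.05684.
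2. J. Altschuler and E. Boix-Adserà. Wasserstein barycenters are NP-hard to compute. *SIAM J. Math. Data Sci.*, 2022.
3. E. Chzhen, C. Denis, M. Hebiri, L. Oneto and M. Pontil. Fair regression with Wasserstein barycenters. *NeurIPS*, 2020.
4. T. Le Gouic, J.-M. Loubes and P. Rigollet. Projection to fairness in statistical learning. Preprint, 2020.
5. N. Belrose et al. LEACE: Perfect linear concept erasure in closed form. *NeurIPS*, 2023.
6. I. Simai, S. Ravfogel and U. Shaham. Principled nonlinear concept erasure and steering. arXiv:2610.32516.
7. A. Saillenfest. MUtE: A dual framework for concept erasure and counterfactual interventions. arXiv:2609.11253.
8. A. Chiarini, G. Conforti, G. Greco and L. Tamanini. A semiconcavity approach to stability of entropic plans and exponential convergence of Sinkhorn's algorithm. arXiv:2412.09235.
9. S. Beigi, O. Etesami, M. Mahmoody and A. Najafi. New algorithmic directions in optimal transport and applications for product spaces. arXiv:2509.21502.
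10. H. Föllmer. An entropy approach to the time reversal of diffusion processes. *Stochastic Differential Systems*, 1985.
11. J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.
12. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.
13. A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
14. R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: Quantitative bounds via martingale embedding. *Ann. Probab.*, 2020.
15. B. Klartag and J. Lehec. Thin-shell bounds via parallel coupling. Preprint, 2025.
16. T. Alberts, Y. Xu and Q. Ye. Joint stochastic localization and applications. Preprint, 2025.
17. C. H. Wu and F. De la Torre. A latent space of stochastic diffusion models for zero-shot image editing and guidance. *ICCV*, 2023.
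18. H. Lavenant and F. Santambrogio. The flow map of the Fokker–Planck equation does not provide optimal transport. *Appl. Math. Lett.*, 2022.
19. S. Chewi, A.-A. Pooladian and M. S. Zhang. Stability of the Kim–Milman flow map. Preprint, 2025. Also S. Chewi, K. Eichinger and A.-A. Pooladian, Near-Lipschitz stability of the Kim–Milman flow map, preprint, 2026. (Both cited from memory; neither is used in the proofs.)
20. A. Andoni, A. Naor and O. Neiman. Snowflake universality of Wasserstein spaces. *Ann. Sci. Éc. Norm. Supér.*, 2018.
21. C. T. Li and V. Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. Preprint, 2019.
22. R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.
23. C. Villani. *Topics in Optimal Transportation*. AMS, 2003.
24. G. Carlier. Fenchel–Young inequality with a remainder and applications to convex duality and optimal transport. *SIAM J. Optim.*, 2023.
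25. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.

## A Appendix: Supplementary material for Section 3

### A.1 Proof of Lemma 3.1

By Bayes' rule, $m_t=\mathbb E[X\mid y_s,\,s\le t]$, so $m$ is a martingale. It converges to $X$, because
$$
\|X-m_t\|^2\le\|X-y_t/t\|^2=d/t. \tag{11}
$$
The process $B$ is a continuous martingale in the filtration of $y$, with quadratic covariation $tI$. By Lévy's theorem it is a Brownian motion. Itô's formula and the martingale property of $m$ give $dm_t=\Sigma_\mu(t,y_t)\,dB_t$.

For a fixed path $B$, equation (5) is an ordinary differential equation for $y-B$. Its drift is locally Lipschitz in $y$ on $\{t>0\}$. By the exponential moment, it is also Lipschitz near $(t,y)=(0,0)$. The solution is therefore unique and is the limit of its Euler approximations. It is thus adapted to $B$ and jointly measurable in $(\mu,B)$. Set $F_\mu(B)=\lim_{t\to\infty}y_t/t$. ∎

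## B Appendix: Supplementary material for Section 4

### B.1 Proof of Lemma 4.1

Kantorovich duality provides a proper lower semicontinuous convex function $\varphi$ such that
$$
\|U-U'\|^2-\mathcal W_2^2(\lambda,\lambda')=2\,\mathbb E\big[\varphi(U)+\varphi^*(U')-\langle U,U'\rangle\big].
$$
Let $p=\operatorname{prox}_\varphi(U+U')$ and $q=U+U'-p$. Then $q\in\partial\varphi(p)$, $p\in\partial\varphi^*(q)$, and $\varphi(p)+\varphi^*(q)=\langle p,q\rangle$. The two subgradient inequalities give
$$
\varphi(U)+\varphi^*(U')-\langle U,U'\rangle\ \ge\ -\langle U-p,U'-q\rangle=|U-p|^2 .
$$
Since $U-p$ equals $(U-U')/2$ minus a function of $U+U'$, its second moment is at least the required mmse. ∎

### B.2 Proof of Theorem 4.3

**Part 1.** We keep the notation of Section 4.1.

*Step 1 (each doubling of time costs $8\omega^2$).* Apply Lemma 3.2 with $x=y^\nu$. By convexity of $V$,
$$
D_{\rm KL}(b\Vert a)=\mathbb E\big[V(\zeta)-V(\xi)+\langle s^\mu,\zeta-\xi\rangle\big]+\tfrac12\mathcal Q_T(n)\ge\tfrac12\mathcal Q_T(n).
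$$
Let $(U,U')$ optimally couple $\mu$ and $\nu$. Joint convexity of relative entropy gives
$$
D_{\rm KL}(b\Vert a)\le\mathbb E\,D_{\rm KL}\big(\mathcal N(TU',TI)\Vert\mathcal N(TU,TI)\big)=T\omega^2/2.
$$
The weight in (8) is at least $T/8$ on $[T/4,T/2]$. Hence $e(2t)-e(t)\le8\omega^2$ for every $t>0$.

*Step 2 (late times).* By (11), $e(\infty)-e(t)\le4d/t$. This equals $4\omega^2$ at $t_1=d/\omega^2$.

*Step 3 (early times).* Translating both laws does not change $e$, so assume $\mathbb EU=0$. Put $y=tU'+G_t$ and $f(y)=\mathbb E[U\mid y]$. Then $\|m_t^\nu\|\le\|f(y)\|+\omega$. The Gaussian channel bound gives
$$
I(U;y)\le\tfrac t2\|U'\|^2\le t(v+\omega^2).
$$
Let $\pi$ be the law of $(U,y)$, and $\pi_0$ the product of its marginals. The function $\langle U,f(y)\rangle$ has mean $\|f(y)\|^2$ under $\pi$ and mean zero under $\pi_0$. Under either law, its second moment is at most $\mathbb E|U|^4\le Cv^2$.

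Factor $d\pi-d\pi_0=(\sqrt{d\pi}-\sqrt{d\pi_0})(\sqrt{d\pi}+\sqrt{d\pi_0})$. Cauchy–Schwarz and the inequality $\int(\sqrt{d\pi}-\sqrt{d\pi_0})^2\le D_{\rm KL}(\pi\Vert\pi_0)$ yield
$$
\|f(y)\|^2\le2\sqrt{I(U;y)\,\mathbb E|U|^4}\le Cv\sqrt{t(v+\omega^2)}.
$$
At $t_0=\omega^4/(v+\omega^2)^3$, this gives $\|m^\nu_{t_0}\|\le C\omega$. Taking $U'=U$ bounds $\|m^\mu_{t_0}\|$ in the same way. Hence $e(t_0)\le C\omega^2$.

At most $1+\log_2\big(d(1+v/\omega^2)^3\big)$ doublings separate $t_0$ from $t_1$. Summing the three bounds proves Part 1.

**Part 2.** The function $(r,v)\mapsto r\log(2d(1+v/r))$, extended by zero at $r=0$, is jointly concave. Part 1 and Jensen's inequality give
$$
\|X-F_{\rho_Z}(B)\|^2\le C\Delta^2\log\big(2d(1+\bar v/\Delta^2)\big).
$$
Let $\tilde S=\int F_{\rho_z}(B)\,\mathbb P_Z(dz)$, and let $Z'$ be an independent copy of $Z$. As in Theorem 4.2,
$$
\|F_{\rho_Z}(B)-\tilde S\|\le4\|\mathcal W_2(\rho_Z,\rho_{Z'})\|\le4\big(\sqrt{2\,\mathrm{OPT}}+2\Delta\big).
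$$
Since $S=\mathbb E[X\mid B]$, we have $\|X-S\|\le\|X-\tilde S\|$. The triangle inequality finishes the proof. ∎

### B.3 Proof of Theorem 4.4

Let $(X',Z')$ be a conditionally independent copy of $(X,Z)$ given $S^*$. Then $\|X-X'\|\le\sqrt2\|X-S^*\|$. By data processing,
$$
I(X,Z;Z')\le I(S^*;Z')\le\tau.
$$
Thus $I(Z;Z')\le\tau$ and $I(X;Z'\mid Z)\le\tau$.

For $\alpha$-strongly log-concave $\mu_z$, Talagrand's inequality [23] states that $\mathcal W_2^2(\lambda,\mu_z)\le(2/\alpha)D_{\rm KL}(\lambda\Vert\mu_z)$. Therefore
$$
\mathbb E\,\mathcal W_2^2\big(\mathcal L(X\mid Z,Z'),\mu_Z\big)\le2\tau/\alpha,
$$
and the same holds for $X'$ and $\mu_{Z'}$. By the triangle inequality,
$$
\|\mathcal W_2(\mu_Z,\mu_{Z'})\|\le\sqrt2\|X-S^*\|+2\sqrt{2\tau/\alpha}.
$$

Now redraw $Z'$ from $\mathcal L(Z'\mid Z)$ with fresh randomness. The law of $(Z,Z')$ is unchanged, and $B\perp(Z,Z')$. Hence $I(S;Z)\le I(Z';Z)\le\tau$. Theorem 4.1 gives $\|X-S\|\le\sqrt{32}\,\|\mathcal W_2(\mu_Z,\mu_{Z'})\|$, which is the claimed bound. ∎

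## C Appendix: Supplementary material for Section 5

### C.1 Proof of Theorem 5.1

Embed the encoder in the continuous channel (4). Write $m_t=m_{\mu_Z}(t,y_t)$, and let $\hat m_k$ be the answer to its $k$th denoiser call. Any randomness used by that call joins the filtration at time $t_k$.

*Step 1 (leakage).* The $b_k$ are increments of the process
$$
d\hat B_t=dB_t+(m_t-\hat m_k)\,dt,\qquad t\in[t_k,t_{k+1}).
$$
Mutual information is at most the average conditional relative entropy to any fixed reference law. Take Wiener measure as the reference and use the drift bound of Section 1.3:
$$
I(\hat S;Z)\le I(\hat B;Z)\le\frac12\sum_k\int_{t_k}^{t_{k+1}}\|m_t-\hat m_k\|^2dt .
$$
By martingale orthogonality, the integrand is at most $\|m_{t_{k+1}}-m_{t_k}\|^2+\theta^2$. The squared increments sum to at most $\|X-\mathbb E[X\mid Z]\|^2\le\sigma^2$. This proves the leakage bound.

*Step 2 (local errors).* The posterior covariance satisfies
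$$
\mathbb E|\Sigma_{\mu_Z}(t,y_t)|_{\rm HS}^2\le\mathbb E\big(\operatorname{tr}\Sigma_{\mu_Z}(t,y_t)\big)^2\le\sigma^4.
$$
So $\|m_t-m_{t_k}\|\le\sigma^2\sqrt\eta$ on the $k$th step. Consequently
$$
b_k=B_{t_{k+1}}-B_{t_k}+r_k,\qquad\|r_k\|\le\eta(\sigma^2\sqrt\eta+\theta).
$$

Fix $j$, and let $y'$ solve (5) for $\mu_{Z_j}$, driven by $B$. The pair $(Z_j,y')$ has the same law as $(Z,y)$. Replacing the integral of its drift by one denoiser call therefore incurs an error with the same bound.

*Step 3 (propagation).* Put $E_k=\|\hat y^j_k-y'_{t_k}\|$. For $k\ge1$, the decoding step has Lipschitz constant at most $1+\eta/t_k=t_{k+1}/t_k$. For learned denoisers this is the assumption. For Monte Carlo denoisers, apply it to the exact denoiser and count the call's error in the local error. In both cases,
$$
\frac{E_{k+1}}{t_{k+1}}\le\frac{E_k}{t_k}+\frac{2(\sigma^2\sqrt\eta+\theta)}{k+1}.
$$
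Both paths start at zero, so $E_1/t_1\le2(\sigma^2\sqrt\eta+\theta)$. Summing gives
$$
E_N/T\le2(1+\log N)(\sigma^2\sqrt\eta+\theta).
$$
Also, $\|y'_T/T-F_{\mu_{Z_j}}(B)\|=\sqrt{d/T}$ by (11).

*Step 4 (averaging).* Given $B$, the variables $X,F_{\mu_{Z_1}}(B),\dots,F_{\mu_{Z_J}}(B)$ are i.i.d. By Theorem 4.2,
$$
\Big\|X-\frac1J\sum_jF_{\mu_{Z_j}}(B)\Big\|^2=\Big(1+\frac1J\Big)\operatorname{mmse}(X\mid B)\le32\Big(1+\frac1J\Big)\mathrm{OPT}.
$$
Combining this with Step 3 by the triangle inequality proves the distortion bound. ∎
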